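# Instance-Dependent Policy Identification with Convex Function Classes: The Price of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagenmaker and Jamieson (2022) showed that the value $\mathcal C$ of an experiment design bounds the cost of PAC reinforcement learning in a linear MDP, after a burn-in polynomial in the dimension and in an inverse eigenvalue. They asked whether the eigenvalue can be removed, and whether the theory extends to general function approximation. We determine what the design value alone implies when the features lie in a Banach space $E$, a setting that covers every symmetric convex function class. The answer is $\mathsf k_E(\sqrt{\mathcal C})/\epsilon^2$ episodes, where $\mathsf k_E$ is an explicit geometric function of $E$. The upper and lower bounds agree up to polynomial factors in the horizon, norm and type constants, and logarithmic terms. The optimal exponent of $\mathcal C$ is half the cotype index of $E$, so the cost is linear in $\mathcal C$ for kernels, while no dimension-free bound exists for $\ell_1$-bounded models. For kernel features and designs drawn from the policy class, we give a new online experiment design procedure that loses only a factor $1/\epsilon$ against the best design for known dynamics. This factor is also optimal.

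## 1 Introduction

An agent that knew the dynamics of its environment could plan its data collection. It would solve an experiment design, run the resulting mixture of policies, and compare candidate policies off-policy. The cost of this plan can be far below the worst-case sample complexity.

The PEDEL algorithm of Wagenmaker and Jamieson (2022) attains this cost in linear MDPs without knowing the dynamics. However, it also pays $\mathrm{poly}(d,1/\lambda^\star_{\min})$ episodes, where $d$ is the dimension and $\lambda^\star_{\min}$ is the best attainable minimum eigenvalue of the feature covariance. For kernels and other rich classes, this term is exponentially large or infinite even when the design is cheap.

We therefore ask: *if a cheap design exists, how many episodes does an online learner need?* The answer depends on the geometry of the function class, through a property different from the one that controls estimation.

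### 1.1 Contributions

- We give an algorithm that identifies an $\epsilon$-optimal policy in about $\mathsf k_E(\sqrt{\mathcal C})/\epsilon^2$ episodes, where $\mathcal C$ is the gap-dependent complexity of PEDEL (Theorem 1). There is no burn-in, eigenvalue assumption or information gain, and the horizon enters polynomially.
- We prove a matching lower bound in every Banach space of sufficiently large dimension (Theorem 2).
- In Hilbert spaces, we match the best mixture of policies from the class up to a factor $1/\epsilon$, and show that this factor is necessary (Theorems 4 and 5).

## 2 Related Work

**Instance-Dependent RL.** Design-based guarantees originate in linear bandits (Soare et al., 2014; Fiez et al., 2019). Following PEDEL, Al-Marjani et al. (2023) proved instance-wise lower bounds for tabular MDPs. Narang et al. (2024) and Kone and Jamieson (2026) sharpened the upper bounds. These guarantees are asymptotic or carry terms polynomial in the size of the problem. Dragazis et al. (2026) use mixtures of the target policies to evaluate many policies in linear bandits, where no navigation is needed.

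**Coverage and Function Approximation.** Xie et al. (2023) showed that the existence of a distribution with bounded density ratios suffices for online RL. They also showed that weaker, function-dependent notions of coverage do not suffice in general. The design value is such a notion, and we determine when it suffices.

Bounds for kernel MDPs and Bilinear classes (Yang et al., 2020; Du et al., 2021) pay for an information gain and for the complexity of a hypothesis class. The closest dimension-free theory is that of Long and Han (2022). Their perturbational complexity is essentially the inverse function of our $N^\star$, but they assume a simulator and leave tight bounds for episodic access open. Hao et al. (2021) hid an informative state behind many actions in a sparse linear MDP, and our lower bounds build on that device.

**Techniques.** We keep the epoch structure of PEDEL. We also use Maurey's empirical method, a Dvoretzky–Rogers selection, a decoupling argument in the style of Russo and Van Roy (2016), and minimum-distance robust estimation (Donoho and Liu, 1988). Our way of reusing data combines exponential perturbations (Kalai and Vempala, 2005) with the viewpoint of adaptive data analysis (Dwork et al., 2015).

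## 3 Preliminaries

We write $C,c$ for absolute constants, $\sigma_j$ for independent random signs, and $\mathbb E_W$ for the uniform average over $\pi\in W$.

**Markov Decision Processes.** Episodes have $H$ steps, a fixed start state, a terminal state, and rewards in $[0,1]$. The set $\mathcal X_h$ of state-action pairs at step $h$ is finite but arbitrarily large. A policy $\pi$ has occupancy distribution $d_{\pi,h}$ on $\mathcal X_h$ and value $V^\pi$.

**PAC Reinforcement Learning.** Let $\Pi$ be a finite set of at least two Markov policies, and let $\Delta(\pi)=\max_{\pi'\in\Pi}V^{\pi'}-V^\pi$. Given $\epsilon,\delta\in(0,1)$, an $(\epsilon,\delta)$-PAC algorithm returns $\hat\pi\in\Pi$ with $\Delta(\hat\pi)\le\epsilon$, with probability at least $1-\delta$. We set $\bar\epsilon=\max\{\epsilon,\Delta_{\min}\}$, where $\Delta_{\min}$ is the difference between the values of the two best policies in $\Pi$.

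### 3.1 Linear MDPs over Banach Spaces

**Definition 3.1.** An MDP is *$(E,B)$-linear*, for $B\ge1$, if there is a known map $\phi$ into the unit ball of $E$ with the following property. For every $h$ and every function $V$ of the next state with $|V|\le1$, both $P_hV$ and the mean reward have the form $\langle\theta,\phi(\cdot)\rangle$ on $\mathcal X_h$, with $\theta\in E^*$ and $\|\theta\|\le B$.

Linear MDPs (Jin et al., 2020) and kernel MDPs are the Hilbert case. Given any closed symmetric convex class $\mathcal F$ of functions bounded by one, take $\mathcal F$ as the unit ball of $E^*$ and let $\phi(x)$ be evaluation at $x$. The definition then says that rewards and backups lie in $B\mathcal F$.

The *type constant* $T$ is the least number with $\mathbb E\|\sum_j\sigma_jx_j\|^2\le T^2\sum_j\|x_j\|^2$ for all finite families in $E$. It bounds the Rademacher complexity of the class by $T/\sqrt n$. Exploration will be governed by a different quantity.

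**Definition 3.2.** $\mathsf k_E(t)$ is the supremum of those $k$ for which some $x_1,\dots,x_k\in E$ satisfy
$$\|x_j\|\ge\tfrac12,\qquad \Big\|\sum_ja_jx_j\Big\|\le\|a\|_2\ \ \text{for all }a\in\mathbb R^k,\qquad \mathbb E\Big\|\sum_j\sigma_jx_j\Big\|\le t .$$

Let $\eta_0=1/(400HB^3)$, and suppose each set $\phi(\mathcal X_h)$ contains an $\eta_0$-net of size at most $\mathsf N$. One can always take $\mathsf N=\max_h|\mathcal X_h|$. For Lipschitz features on $[0,1]^m$, $\log\mathsf N$ is nearly linear in $m$. For a large absolute constant $C_0$, put
$$L=\big\lceil C_0\log\big(|\Pi|\,\mathsf N HBT/(\epsilon\delta)\big)\big\rceil .$$
Throughout, **$\widetilde O$ hides a fixed polynomial in $H,B,T$ and $L$.**

### 3.2 Experiment Designs

Let $\phi_{\pi,h}=\int\phi\,\mathrm dd_{\pi,h}$. A *plan* $\mathsf m$ is a finite measure on policies, with mass $|\mathsf m|$ and occupancy $\mathsf m_h=\sum_\pi\mathsf m(\pi)d_{\pi,h}$. For a measure $\mu$ on $\mathcal X_h$, define $Q_\mu(\theta)=\int\langle\theta,\phi\rangle^2\mathrm d\mu$ and
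$$\|z\|_{\Lambda(\mu)^{-1}}=\sup_\theta\frac{\langle\theta,z\rangle}{\sqrt{Q_\mu(\theta)}},\qquad |z|_\mu=\sup_\theta\frac{\langle\theta,z\rangle}{\sqrt{\|\theta\|^2+Q_\mu(\theta)}} .$$
In a Hilbert space, with $\Lambda(\mu)=\int\phi\phi^\top\mathrm d\mu$, these are the norms given by $\Lambda(\mu)^{-1}$ and $(I+\Lambda(\mu))^{-1}$.

The complexity of PEDEL, with a maximum in place of its sum over steps, is
$$\mathcal C=\max_h\ \min_{|\mathsf m|=1}\ \max_{\pi\in\Pi}\frac{\|\phi_{\pi,h}\|^2_{\Lambda(\mathsf m_h)^{-1}}}{\max\{\Delta(\pi),\bar\epsilon\}^2}.$$
Here $\mathsf m$ may use any policies. We write $\mathcal C_\Pi$ when $\mathsf m$ must be supported on $\Pi$, and $\rho$ when the denominator is also dropped.

Finally, $N^\star(\alpha)$ is the least integer $n\ge1$ such that, for each $h$, some plan on $\Pi$ of mass $n$ has $\max_{\pi\in\Pi}|\phi_{\pi,h}|_{\mathsf m_h}\le\alpha$. Note that $N^\star(\alpha)\le\lceil\rho/\alpha^2\rceil$.

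## 4 Near-Optimal Policy Identification with Convex Function Classes

We say a set $U$ of policies is *$\gamma$-certified* by a plan $\mathsf m$ if we hold vectors $z_{\pi,h}\in\operatorname{span}\phi(\mathcal X_h)$ with
$$\|z_{\pi,h}-\phi_{\pi,h}\|\le\gamma\quad\text{and}\quad|z_{\pi,h}|_{\mathsf m_h}\le\gamma\qquad\text{for all }\pi\in U,\ h\le H .$$

> **Algorithm 1: Certified Policy Elimination (CERTEL)**
>
> Start with $U=\Pi$, $\gamma=1$, $\mathsf m=0$ and all $z_{\pi,h}=0$. Repeat the following epoch.
>
> 1. Estimate the values in $U$ to within $5HB\gamma$ (Lemma B.1). Discard policies whose estimate is more than $10HB\gamma$ below the largest. If $20HB\gamma\le\epsilon$ or $|U|=1$, return any policy in $U$.
> 2. Set $W=U$ and $N=1$. While $W$ is nonempty:
>    - obtain a plan $\mathsf m'=\mathrm{Explore}(W,N)$;
>    - apply the test of Lemma B.2 to $W$ and $\mathsf m'$;
>    - double $N$ if fewer than half of the policies pass;
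>    - remove from $W$ those that pass.
> 3. Replace $\mathsf m$ by the sum of the plans from step 2, replace the $z_{\pi,h}$ by the vectors the test returned, and halve $\gamma$.

**CERTEL Description.** Without an eigenvalue assumption, errors in the estimated feature visitations can point in directions that no cheap design covers. Correcting them one step at a time multiplies the error at each step. The test instead searches a short list of corrections jointly over all steps. A policy that passes is $\gamma/2$-certified, and every policy whose true visitations are well covered passes. Explore therefore only needs to cover most of $W$, without knowing which policies it has covered.

### 4.1 Main Results

**Theorem 1.** *Let $\mathrm{Explore}(W,N)$ return the uniform plan of mass $N$ on $W$. On any $(E,B)$-linear MDP, with probability at least $1-\delta$, CERTEL returns $\hat\pi$ with $\Delta(\hat\pi)\le\epsilon$ after at most*
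$$\widetilde O\Big(\mathsf k_E\big(CH^{5/2}B^3T\sqrt{\mathcal C}\,\big)\big/\bar\epsilon^{\,2}\Big)$$
*episodes. This remains true if the minimum defining $\mathcal C$ ranges over all distributions on $\mathcal X_h$.*

The table lists examples, up to logarithms and constants depending on $q$.

| Constraint on $\theta$ | $E$ | $T$ | $\mathsf k_E(t)$ | Episodes |
|---|---|---|---|---|
| RKHS norm | Hilbert | $1$ | $t^2$ | $\mathcal C/\epsilon^2$ |
| $\ell_{q/(q-1)}$ norm, $q\ge2$ | $\ell_q$ | $\sqrt q$ | $t^q$ | $\mathcal C^{q/2}/\epsilon^2$ |
| nuclear norm, $m\times m$ | operator norm | $\sqrt{\log m}$ | $m\min\{t^2,m\}$ | $m\,\mathcal C/\epsilon^2$ |
| $\ell_1$ norm | $\ell_\infty^d$ | $\sqrt{\log d}$ | $d$ | $d/\epsilon^2$ |

**Remark 4.1 (An exponential improvement).** Let the second state $b\in\{0,1\}^r$ have an unknown law $\mu$ with density at most $5/4$ relative to the uniform law. Give action $a\in\{0,1\}^r\setminus\{0\}$ the feature $(1,(-1)^{a\cdot b}e_a)/\sqrt2$, let $\Pi$ be the constant policies, and take $B=O(1)$.

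The dimension, $1/\lambda^\star_{\min}$ and the coverability coefficient are all $\Omega(2^r)$. By Parseval's identity, some design plays each $a$ with probability at least $4\hat\mu(a)^2$, and it gives $\rho\le4$. Theorem 1 therefore needs only $\mathrm{poly}(r,1/\epsilon)$ episodes at constant confidence.

### 4.2 The Geometry of $E$ Determines the Complexity

**Theorem 2.** *Let $E$ be any Banach space, $t\ge1$ and $\epsilon\le1/32$. Let $k$ be an integer with $640\le k\le\mathsf k_E(t)$ and $k/\epsilon^2+2\le\dim E$. There is a family of $(E,9)$-linear MDPs with $H=2$, sharing $\phi$ and $\Pi$, such that:*

- *$|\Pi|$ and $|\mathcal X_h|$ are at most $\mathrm{poly}(k/\epsilon)$;*
- *every member has $\mathcal C\le C(t^2+\epsilon^{-2})$;*
- *every $(\epsilon,0.1)$-PAC algorithm uses more than $ck/\epsilon^2$ episodes with probability at least $1/2$ on some member.*

For $t\ge1/\epsilon$, this matches Theorem 1 up to the hidden factors, which appear both outside and inside $\mathsf k_E$.

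Recall that $E$ has *cotype* $q$ if $(\sum_j\|x_j\|^q)^{1/q}\le C_q\,\mathbb E\|\sum_j\sigma_jx_j\|$ for all finite families. This gives $\mathsf k_E(t)\le(2C_qt)^q$. Let $q(E)$ be the infimum of such $q$. By Maurey and Pisier (1976), an infinite-dimensional $E$ contains every $\ell_{q(E)}^k$ with distortion at most 2, so $\mathsf k_E(t)\ge\lfloor t^{q(E)}\rfloor$. We obtain the following.

**Corollary 1.** *Let $E$ be infinite-dimensional with $T<\infty$. For fixed $H\ge2$, $B\ge9$ and $\epsilon\le1/32$, the worst-case sample complexity at design value $\mathcal C$ is $\mathcal C^{q(E)/2+o(1)}$, up to powers of $L$.*

The cheap design in Theorem 2 uses a policy outside $\Pi$. The exponent $q/2$ is needed even when this is ruled out.

**Proposition 3.** *Let $2\le q\le\infty$, $\epsilon\le1/32$ and $k=2^r-1\ge640$. There are $(\ell_q^{k+1},6)$-linear MDPs with $H=O(\log\log k)$ and $\rho\le Ck^{2/q}$, where $\Pi$ contains every deterministic policy up to equivalence, on which $(\epsilon,0.1)$-PAC learning needs $\Omega(k/\epsilon^2)$ episodes.*

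## 5 Online Experiment Design without a Burn-In

Now let $E$ be a Hilbert space, and compare against plans supported on $\Pi$. The learner can then search for informative policies, which improves the rate.

**Theorem 4.** *Each of the following can be done with probability at least $1-\delta$.*

*(a) Estimate every $V^\pi$, $\pi\in\Pi$, to within $\epsilon$, using*
$$\widetilde O\big(N^\star(c\epsilon/H^{5/2}B^3)\big/\epsilon\big)$$
*episodes.*

*(b) Identify $\hat\pi$ with $\Delta(\hat\pi)\le\epsilon$, using $\widetilde O\big(\rho^{1/4}\,\mathcal C_\Pi^{3/4}\,\bar\epsilon^{-3/2}\big)$ episodes.*

**Theorem 5.** *(a) Take any $(E,B)$-linear MDP whose rewards are Bernoulli, with means in $[\frac14,\frac34]$ and reward vectors of norm at most $B-1$. Suppose an algorithm knows the dynamics, runs $n\ge1$ episodes with policies from $\Pi$, and estimates all values to within $\epsilon$ with probability $0.9$ for every admissible reward. Then $n\ge N^\star(16\epsilon)$.*

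*(b) For all $0<\alpha\le\epsilon\le1/32$, there are $(\ell_2,9)$-linear MDPs with $H=2$ and unknown dynamics, where $\Pi$ contains every deterministic policy up to equivalence, on which $(\epsilon,0.1)$-PAC learning needs $c(\alpha/\epsilon)^3N^\star(\alpha)/\epsilon$ episodes. The same bound holds for estimating all values to within $\epsilon/2$.*

Thus $N^\star$ is a lower bound on every such instance even with known dynamics. Up to the rescaling of $\epsilon$ and the hidden factors, the worst-case price of unknown dynamics is exactly $1/\epsilon$.

The procedure behind Theorem 4 has three parts.

1. **Denoising.** The previous epoch locates the feature visitations too coarsely. A robust estimator makes the errors small in every fixed direction. Since a good design forces the visitations to be nearly low-dimensional, the total error is then small.
2. **Truncated rewards.** We cap the quadratic exploration reward, so that it need only be optimized to a coarse additive accuracy $p$. Events rarer than $p$ give a design of mass $N$ at most $Np$ significant directions, and on-policy sampling covers those.
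3. **Lazy selection.** Each exploration policy is chosen by a noisy maximum over on-policy estimates. The off-policy data only identifies which estimates need to be computed. It does not affect the outcome, so one dataset serves every round.

## 6 Conclusion

A cheap experiment design makes online RL tractable to an extent determined by $\mathsf k_E$. Like PEDEL, our algorithms enumerate policies and are not computationally efficient. The hidden polynomial is large, so the bounds are informative when $B$, $T$, $\log|\Pi|$ and $\log\mathsf N$ are much smaller than the dimension. In low dimension with $\lambda^\star_{\min}$ large, PEDEL remains better. We do not know whether $\log\mathsf N$ can be removed, and we do not claim that Theorem 4(b) is tight.

## A Technical Results

For the upper bounds we replace $E$ by the finite-dimensional span of the features. This does not increase $B$, $T$ or $\mathsf k_E$. We pad plans to integer mass, which can only decrease $|\cdot|_{\mathsf m_h}$. Constant functions are linear by Definition 3.1, so $\rho\ge1$ and $\mathcal C\ge H^{-2}$.

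"With high probability" (w.h.p.) means with failure probability at most $e^{-L/2}$ times a fixed polynomial in $|\Pi|,H,B,1/\epsilon,L$. We use only polynomially many such statements (see Lemma B.3). For large $C_0$, they all hold together with probability at least $1-\delta$.

**Lemma A.1** (Ledoux and Talagrand, 1991, Proposition 9.11; Pinelis and Sakhanenko, 1985). *Let $Y_i\in E$ be independent and centered, with $\|Y_i\|\le b$ and $\sum_i\mathbb E\|Y_i\|^2\le v$. For $\iota\ge1$, with probability at least $1-e^{-\iota}$,*
$$\Big\|\sum_iY_i\Big\|\le2T\sqrt v+C(\sqrt{v\iota}+b\iota).$$

**Lemma A.2.** *Let $u=|z|_\mu$. There is $\theta$ with $\langle\theta,z\rangle=\|\theta\|^2+Q_\mu(\theta)=u^2$ such that $w=\langle\theta,\phi\rangle$ satisfies $\|z-\int w\phi\,\mathrm d\mu\|=\|\theta\|$. Conversely, for any function $w$,*
$$|z|_\mu^2\le\Big\|z-\int w\phi\,\mathrm d\mu\Big\|^2+\int w^2\mathrm d\mu.$$

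*Proof.* Let $\theta$ maximize $2\langle\theta,z\rangle-\|\theta\|^2-Q_\mu(\theta)$. Optimizing over the scale of $\theta$ gives the identities. By first-order optimality, $z-\int w\phi\,\mathrm d\mu$ is a subgradient of $\frac12\|\cdot\|^2$ at $\theta$, so it has norm $\|\theta\|$. The converse is Cauchy–Schwarz. ∎

A *$\lambda$-fold sample* of $\mathsf m$ consists of $\lambda|\mathsf m|$ independent episodes, with policies drawn from $\mathsf m/|\mathsf m|$. If $x_i$ are its pairs at step $h$, put $\hat{\mathsf m}_h=\lambda^{-1}\sum_i\delta_{x_i}$. Lemma A.2 applied to $\hat{\mathsf m}_h$ gives weights $a_i(z)=w(x_i)/\lambda$. They depend only on $z$ and the $x_i$, and satisfy
$$\Big\|z-\sum_ia_i(z)\phi(x_i)\Big\|\le|z|_{\hat{\mathsf m}_h},\qquad\|a(z)\|_2\le|z|_{\hat{\mathsf m}_h}/\sqrt\lambda.\tag{A.1}$$

**Lemma A.3.** *Fix $z$ and $\iota\ge1$, and let $\lambda\ge C(T^2+\iota)$. With probability at least $1-e^{-\iota}$,*
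$$\tfrac12|z|_{\mathsf m_h}\le|z|_{\hat{\mathsf m}_h}\le3|z|_{\mathsf m_h}.$$

*Proof.* Take $u,\theta,w$ from Lemma A.2 for $\mathsf m_h$. Then $|w|\le u$ and $\int w^2\mathrm d\mathsf m_h\le u^2$. Bernstein's inequality gives $Q_{\hat{\mathsf m}_h}(\theta)\le Q_{\mathsf m_h}(\theta)+u^2$. Lemma A.1, with $v=4u^2/\lambda$ and $b=2u/\lambda$, gives $\|\int w\phi\,\mathrm d(\hat{\mathsf m}_h-\mathsf m_h)\|\le u$.

Testing against $\theta$ now yields $|z|_{\hat{\mathsf m}_h}\ge u/\sqrt2$. The converse in Lemma A.2 yields $|z|^2_{\hat{\mathsf m}_h}\le4u^2+2u^2$. ∎

**Lemma A.4 (Decoupling).** *Let $A_{\pi\pi'}=K_{\pi\pi'}+\langle f_\pi,g_{\pi'}\rangle$ for $\pi,\pi'\in W$, where $\operatorname{rank}K\le k$ and $f_\pi,g_\pi$ lie in a Hilbert space. Then*
$$\mathbb E_WA_{\pi\pi}\le\big(k\,\mathbb E_{W\times W}A_{\pi\pi'}^2\big)^{1/2}+\big(\mathbb E_W\|f_\pi\|^2\;\mathbb E_W\|g_\pi\|^2\big)^{1/2}.$$

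*Proof.* The trace of $A$ is at most the sum of its singular values. The largest $\lfloor k\rfloor$ sum to at most $\sqrt k\|A\|_{\mathrm F}$. By Weyl's inequality, the others sum to at most the nuclear norm of $A-K$, which is at most $(\sum\|f_\pi\|^2\sum\|g_\pi\|^2)^{1/2}$. Divide by $|W|$. ∎

**Lemma A.5.** *Let $\nu$ be a distribution on $\mathcal X_h$, and define $S:L_2(\nu)\to E$ by $Sw=\int w\phi\,\mathrm d\nu$. For $0<\eta\le1$, there is an orthogonal projection $P$ with*
$$\|S(I-P)\|\le\eta\quad\text{and}\quad\operatorname{rank}P\le\log_2(2/\eta)\,\mathsf k_E(2T/\eta).$$

*Proof.* We first show that every orthonormal family $(w_j)$ has $\mathbb E\|\sum_j\sigma_jSw_j\|\le2T$. For independent standard Gaussians $G_x$, put
$$X=\sum_xG_x\sqrt{\nu(x)}\,\phi(x),\qquad g_j=\sum_xG_x\sqrt{\nu(x)}\,w_j(x).$$
The $g_j$ are independent standard Gaussians, and $\mathbb E[X\mid g]=\sum_jg_jSw_j$. The type inequality gives $\mathbb E\|X\|\le T$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, which proves the claim.

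Now choose $w_j$ successively to maximize $s_j=\|Sw_j\|$ over unit vectors orthogonal to the earlier ones. Then $1\ge s_1\ge s_2\ge\cdots$. For dyadic $s\le1$, consider the indices with $s/2<s_j\le s$. On the span of these $w_j$, the operator $S$ has norm at most $s$. The vectors $Sw_j/s$ therefore satisfy Definition 3.2 with $t=2T/s$, so there are at most $\mathsf k_E(2T/s)$ of them. Sum over dyadic $s>\eta$, and let $P$ project onto the span of the $w_j$ with $s_j>\eta$. ∎

**Lemma A.6.** *Let $E$ be a Hilbert space. Let $x_1,x_2,\dots$ be adapted with conditional laws $\nu_s$, and stopped after at most $t$ draws. Put*
$$\hat\Sigma=I+\frac1L\sum_s\phi(x_s)\phi(x_s)^\top,\qquad\Sigma=I+\frac1L\sum_s\Lambda(\nu_s).$$
*With probability at least $1-4te^{-L/2}$, we have $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$.*

*Proof.* Write $X_s=\phi(x_s)\phi(x_s)^\top$ and $\bar X_s=\Lambda(\nu_s)$, both set to zero after stopping. Conditionally on the past, $\log\mathbb Ee^{X_s}\preceq2\bar X_s$ and $\log\mathbb Ee^{-X_s}\preceq-\bar X_s/2$.

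Let $Y$ be $\sum_s(X_s-2\bar X_s)$ or $\sum_s(\bar X_s/2-X_s)$. The trace supermartingale of Tropp (2011) gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence $\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le t$. Since $e^y-1-y\ge0$, Markov's inequality gives $Y\preceq(L/2)I$ except with probability $2te^{-L/2}$. The two choices of $Y$ give the two inequalities. ∎

## B Policy Elimination

In the epoch with accuracy $\gamma$, set
$$\alpha=\frac{\gamma}{32HB^2},\qquad\beta=\frac{\alpha}{36\sqrt H}.$$
Let $F_{\theta,c}$ denote $\langle\theta,\phi\rangle$ clipped to $[-c,c]$.

### B.1 Estimating Visitations and Values

**Lemma B.1.** *Suppose $U$ is $\gamma$-certified by $\mathsf m$. From $\widetilde O(|\mathsf m|)$ fresh episodes we can form value estimates and signed measures $\hat d_{\pi,h}=d_{\pi,h}+b_{\pi,h}+\xi_{\pi,h}$ such that, w.h.p., for all $\pi\in U$ and all $h$:*

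1. *the value estimate is within $5HB\gamma$ of $V^\pi$;*
2. *$\|b_{\pi,h}\|_1\le4B\gamma$ and $\|\int\phi\,\mathrm d\xi_{\pi,h}\|\le\beta$;*
3. *$|\int F\,\mathrm d\xi_{\pi,h}|\le\beta$ for any given $F$ with $|F|\le1$ that is independent of these episodes;*
4. *if $E$ is a Hilbert space, $|\int F_{\theta,c}\,\mathrm d\xi_{\pi,h}|\le\beta$ for all $\|\theta\|\le1$ and $c>0$.*

*Proof.* Take a $\lambda$-fold sample, and at step $h$ use the weights $a_i=a_i(z_{\pi,h})$. By Lemma A.3 and (A.1),
$$\Big\|\phi_{\pi,h}-\sum_ia_i\phi(x_i)\Big\|\le4\gamma,\qquad\|a\|_2\le3\gamma/\sqrt\lambda .$$
The weighted sum of the observed rewards at step $h$ thus has conditional bias at most $4B\gamma$. The value estimate is the sum of these over $h$.

The measure $d_{\pi,1}$ is known. For later steps, let $x_i^\pi$ consist of the state observed after $x_i$ and an action drawn from $\pi$. Put $\hat d_{\pi,h+1}=\sum_ia_i\delta_{x_i^\pi}$, and define $d_{\pi,h+1}+b_{\pi,h+1}$ as its mean given the $x_i$. If $|F|\le1$, Definition 3.1 gives $\mathbb E[F(x_i^\pi)\mid x_i]=\langle\theta,\phi(x_i)\rangle$ with $\|\theta\|\le B$. Hence $|\int F\,\mathrm db_{\pi,h+1}|\le4B\gamma$.

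Given the $x_i$, Lemma A.1 bounds the centered terms in items 1–3 by $C(T+L)\|a\|_2$. For item 4 it suffices to treat $c\le1$. Write
$$2F_{\theta,c}=|\langle\theta,\phi\rangle+c|-|\langle\theta,\phi\rangle-c|.$$
Symmetrization and contraction bound the expected supremum by $C\|a\|_2$, and McDiarmid's inequality adds $C\sqrt L\|a\|_2$. Taking $\lambda=\lceil C(T+L)^2(\gamma/\beta)^2\rceil=\widetilde O(1)$ proves all four items. ∎

### B.2 The Certification Test

**Lemma B.2.** *Suppose $W$ is $\gamma$-certified by $\mathsf m$, and let $\mathsf m'$ be any plan. There is a test using $\widetilde O(|\mathsf m|+|\mathsf m'|)$ episodes such that, w.h.p.:*

1. *every policy that passes is $\gamma/2$-certified by $\mathsf m'$;*
2. *every $\pi\in W$ with $\max_h|\phi_{\pi,h}|_{\mathsf m'_h}\le\alpha$ passes.*

*Proof.* **Candidate lists.** Apply Lemma B.1. Let $\Phi_h$ be the $\eta_0$-net of $\phi(\mathcal X_h)$, and let $J=\lceil(2T/\eta_0)^2\rceil$. Put $Z_{\pi,1}=\{\phi_{\pi,1}\}$, and for $h\ge2$ put
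$$Z_{\pi,h}=\Big\{\int\phi\,\mathrm d\hat d_{\pi,h}+\frac{4B\gamma}J\sum_{j=1}^Jy_j\ :\ y_j\in\pm\Phi_h\cup\{0\}\Big\}.$$
The vector $-\int\phi\,\mathrm db_{\pi,h}/(4B\gamma)$ is the mean of a random element of $\pm\phi(\mathcal X_h)\cup\{0\}$. By symmetrization and the type inequality, some average of $J$ copies lies within $2T/\sqrt J\le\eta_0$ of it. Rounding to the net costs another $\eta_0$. So $Z_{\pi,h}$ contains a point $z_h^*$ with
$$\|z_h^*-\phi_{\pi,h}\|\le8B\gamma\eta_0+\beta\le\alpha .$$
Moreover, $\log|Z_{\pi,h}|\le J\log(2\mathsf N+1)=\widetilde O(1)$.

**Transition operators.** Fix $\pi$. On $\operatorname{span}\phi(\mathcal X_h)$, define a linear map by $\mathcal T_h\phi(x)=\mathbb E_\pi[\phi(x_{h+1})\mid x_h=x]$. For $\|\theta\|\le1$ and $h'>h$, the function $\mathbb E_\pi[\langle\theta,\phi(x_{h'})\rangle\mid x_h=\cdot\,]$ equals $P_hV$ for some $|V|\le1$. By Definition 3.1, $\mathcal T_h$ is therefore well defined, and every product $\mathcal T_{h'-1}\cdots\mathcal T_h$ has norm at most $B$. Also $\phi_{\pi,h+1}=\mathcal T_h\phi_{\pi,h}$.

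**The test.** Draw a fresh $\lambda$-fold sample of $\mathsf m'$, and put $\hat{\mathcal T}_h(z)=\sum_ia_i(z)\phi(x_i^\pi)$. Apply Lemmas A.1 and A.3 and (A.1), with a union bound over the lists. For some $\lambda=\widetilde O(1)$, w.h.p. every $z\in Z_{\pi,h}$ satisfies the conclusion of Lemma A.3 and, for $h<H$,
$$|z|_{\hat{\mathsf m}'_h}\le6\alpha\ \Longrightarrow\ \|\hat{\mathcal T}_h(z)-\mathcal T_hz\|\le7B\alpha.\tag{B.1}$$
The policy passes if there are $z_h\in Z_{\pi,h}$ with
$$|z_h|_{\hat{\mathsf m}'_h}\le6\alpha\quad(h\le H),\qquad\|z_{h+1}-\hat{\mathcal T}_h(z_h)\|\le9B\alpha\quad(h<H).$$
The test returns these vectors.

**Item 1.** By (B.1), $\|z_{h+1}-\mathcal T_hz_h\|\le16B\alpha$. Unrolling the recursion and using the bound on products gives $\|z_h-\phi_{\pi,h}\|\le16HB^2\alpha=\gamma/2$. Lemma A.3 gives $|z_h|_{\mathsf m'_h}\le12\alpha\le\gamma/2$.

**Item 2.** Since $|\cdot|_\mu\le\|\cdot\|$, we have $|z_h^*|_{\mathsf m'_h}\le2\alpha$, and so $|z_h^*|_{\hat{\mathsf m}'_h}\le6\alpha$. By (B.1),
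$$\|z^*_{h+1}-\hat{\mathcal T}_h(z_h^*)\|\le\alpha+B\alpha+7B\alpha\le9B\alpha.\qquad∎$$

### B.3 Correctness and Sample Complexity of CERTEL

**Lemma B.3.** *Suppose that in epoch $\gamma$, $\mathrm{Explore}(W,N)$ returns a plan of mass at most $\chi_\gamma N$. Suppose it uses at most $\chi_\gamma N$ episodes, apart from $O(H)$ applications of Lemma B.1 to earlier plans. Suppose also that, for some $1\le N_\gamma\le\lceil|\Pi|/\beta^2\rceil$ and all $N\ge N_\gamma$, w.h.p.*
$$\mathbb E_W|\phi_{\pi,h}|^2_{\mathsf m'_h}\le648\beta^2\quad\text{for all }h.\tag{B.2}$$
*Then w.h.p. CERTEL is correct and uses $\widetilde O(\max_\gamma\chi_\gamma N_\gamma)$ episodes. Whenever it reaches step 2,*
$$\max\{\Delta(\pi),\bar\epsilon\}\le20HB\gamma\quad\text{for all }\pi\in U.\tag{B.3}$$

*Proof.* By Lemma B.2 and induction, $U$ is $\gamma$-certified at the start of each epoch, whatever plans Explore returns. Step 1 therefore keeps a best policy, and every survivor has gap at most $20HB\gamma$. This proves correctness. If the algorithm does not stop, then $\epsilon<20HB\gamma$ and at least two policies survive, which proves (B.3).

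We have $648\beta^2=\alpha^2/(2H)$. By (B.2), Markov's inequality and Lemma B.2, at least half of $W$ passes once $N\ge N_\gamma$. Thus $N\le2N_\gamma$ throughout. Each pass of the loop halves $W$ or doubles $N$, so an epoch has $O(L)$ passes, and its final plan has mass $O(L\chi_\gamma N_\gamma)$. There are $O(L)$ epochs. Lemmas B.1 and B.2 now bound the cost. ∎

**Proof of Theorem 1.** Fix an epoch, a step $h$ and a set $W\subseteq U$. Let $\nu$ attain the minimum in $\mathcal C$ at step $h$, and put $\varrho=\mathcal C(20HB\gamma)^2$. By (B.3) and Riesz representation in $L_2(\nu)$, each $\pi\in W$ has $\phi_{\pi,h}=Sw_\pi$ with $\|w_\pi\|^2\le\varrho$.

Apply Lemma A.5 with $\eta=\beta/\sqrt\varrho$. Here $1\le1/\eta\le CH^{5/2}B^3\sqrt{\mathcal C}$, and the uniform design shows that $\mathcal C\le|\Pi|/\epsilon^2$. We obtain a projection $P$ of rank
$$k\le CL\;\mathsf k_E\big(CH^{5/2}B^3T\sqrt{\mathcal C}\big).$$

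Let $u^2=\mathbb E_W|\phi_{\pi,h}|^2_{\mathsf m'_h}$. Take $\theta_\pi$ from Lemma A.2 for $\phi_{\pi,h}$ and $\mathsf m'_h$, and put $A_{\pi\pi'}=\langle\theta_\pi,\phi_{\pi',h}\rangle$. Then $\mathbb E_WA_{\pi\pi}=u^2$ and $\mathbb E_W\|\theta_\pi\|^2\le u^2$. Since $\mathsf m'$ is uniform on $W$, Jensen's inequality gives
$$\mathbb E_{W\times W}A_{\pi\pi'}^2\le\mathbb E_WQ_{\mathsf m'_h}(\theta_\pi)/N\le u^2/N .$$
We also have the decomposition
$$A_{\pi\pi'}=\langle S^*\theta_\pi,Pw_{\pi'}\rangle+\langle(I-P)S^*\theta_\pi,w_{\pi'}\rangle,\qquad\|(I-P)S^*\theta_\pi\|\le\eta\|\theta_\pi\| .$$
Lemma A.4 gives $u^2\le u\sqrt{k/N}+u\beta$. So (B.2) holds once $N\ge k/\beta^2$. It also holds once $N\ge|\Pi|/\beta^2$, since Jensen's inequality gives $u^2\le|W|/N$.

Apply Lemma B.3 with $\chi_\gamma=1$. By (B.3), $1/\beta=\widetilde O(1/\bar\epsilon)$, which gives the stated bound. The proof used nothing about $\nu$ beyond its being a distribution on $\mathcal X_h$. ∎

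## C Experiment Design via Lazy Policy Selection

In this section $E$ is a Hilbert space. We construct $\mathrm{Explore}(W,N)$ for one step $h$ and drop that index. The returned plan is the sum over steps.

Assume that $W$ is $\gamma$-certified, and that all of $\Pi$ is $\gamma_0$-certified for some $\gamma_0\ge\gamma$. Put
$$\zeta=6B\gamma_0,\qquad p=4L\zeta,\qquad n=\lceil Np/\beta^2\rceil .$$
Call $N$ *sufficient* if some plan on $\Pi$ of mass $N$ has occupancy $\mu^\star$ with $|\phi_\pi|_{\mu^\star}\le\beta$ for all $\pi\in W$.

First run $nL$ episodes with uniformly random policies from $W$, and put $\Sigma_0=I+\frac1L\sum_i\phi(x_i)\phi(x_i)^\top$. By Lemma A.6, w.h.p.
$$n\,\mathbb E_W\Lambda(d_\pi)\preceq2\Sigma_0.\tag{C.1}$$

### C.1 Denoising the Feature Visitations

Obtain $\hat d_\pi$ from Lemma B.1 at accuracy $\gamma$. Choose any probability distributions $(d'_\pi)_{\pi\in W}$, with mean features $y_\pi$, such that:

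- **(a)** $|\int F_{\theta,c}\,\mathrm d(d'_\pi-\hat d_\pi)|\le pc+\beta$ for all $\|\theta\|\le1$ and $c>0$;
- **(b)** $n\,\mathbb E_W\Lambda(d'_\pi)\preceq2\Sigma_0$;
- **(c)** all the $y_\pi$ lie within $\sqrt2\beta$ of one subspace of dimension at most $N$.

If there are none, return the empty plan.

**Lemma C.1.** *If $N$ is sufficient, then w.h.p. such distributions exist, and every choice satisfies*
$$\mathbb E_W\|y_\pi-\phi_\pi\|^2_{\Sigma_0^{-1}}\le49\beta^2.$$

*Proof.* The true occupancies satisfy (a) by Lemma B.1 and (b) by (C.1). For (c), take the span of the eigenvectors of $\Lambda(\mu^\star)$ with eigenvalue above one. Its dimension is at most $\operatorname{tr}\Lambda(\mu^\star)\le N$. The component of $\phi_\pi$ orthogonal to it has squared norm at most $2\beta^2$.

Now put $e_\pi=y_\pi-\phi_\pi$ and $M_\pi=\Lambda(d_\pi)+\Lambda(d'_\pi)$. Clipping a number $s$ to $[-c,c]$ changes it by at most $s^2/(4c)$. For unit $\theta$, property (a) for both families therefore gives
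$$\langle\theta,e_\pi\rangle\le2\beta+\inf_{c>0}\Big(2pc+\frac{\theta^\top M_\pi\theta}{4c}\Big)=2\beta+\sqrt{2p\,\theta^\top M_\pi\theta}.$$
The right side is the support function of the sum of a ball and an ellipsoid. Hence $e_\pi=e'_\pi+e''_\pi$, with $\|e'_\pi\|\le2\beta$ and $e''_\pi e_\pi''^\top\preceq2pM_\pi$. By (b), $\mathbb E_We''_\pi e_\pi''^\top\preceq(8p/n)\Sigma_0$.

By (c), each $e_\pi$ lies within $2\sqrt2\beta$ of a common subspace $\mathcal V$ of dimension at most $2N$. Let $P$ project orthogonally onto $\Sigma_0^{-1/2}\mathcal V$. Since $\Sigma_0\succeq I$,
$$\|(I-P)\Sigma_0^{-1/2}e_\pi\|^2\le8\beta^2,\qquad\big(\mathbb E_W\|P\Sigma_0^{-1/2}e_\pi\|^2\big)^{1/2}\le2\beta+\sqrt{16Np/n}\le6\beta .$$
The two parts sum to at most $44\beta^2$. ∎

### C.2 Truncated Exploration Rewards

In round $t=0,1,\dots$, put $\Psi_t=\mathbb E_W\|y_\pi\|^2_{\Sigma_t^{-1}}$. Stop if $\Psi_t\le121\beta^2$ or $t=4NL^2$. Otherwise define
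$$\theta_\pi=\frac{\Sigma_t^{-1}y_\pi}{\sqrt{\Psi_t}},\qquad R_t(x)=\mathbb E_W\langle\theta_\pi,\phi(x)\rangle^2,\qquad F_t=\min\{NpR_t,1\}.$$
Select $\pi_t$ as in Section C.3, run it once to observe $x_t$, and set $\Sigma_{t+1}=\Sigma_t+\frac1L\phi(x_t)\phi(x_t)^\top$. On stopping, return
$$\mathsf m'=n\,\mathrm{Unif}(W)+\frac1L\sum_t\delta_{\pi_t}.$$

**Lemma C.2.** *Suppose $N$ is sufficient, and (C.1) and the conclusion of Lemma C.1 hold. If $\Psi_t>121\beta^2$, then $\int F_t\,\mathrm dd_\pi>p$ for some $\pi\in\Pi$.*

*Proof.* We have $\mathbb E_W\|\theta_\pi\|^2_{\Sigma_t}=1$ and $\Sigma_t\succeq\Sigma_0$. Lemma C.1 thus gives
$$\mathbb E_W\langle\theta_\pi,\phi_\pi\rangle\ge\sqrt{\Psi_t}-7\beta>4\beta.\tag{C.2}$$

Suppose the claim fails, so that $\int F_t\,\mathrm d\mu^\star\le Np$. For $D=\{F_t=1\}$, this implies $\mu^\star(D)\le Np$ and $\int_{D^c}R_t\,\mathrm d\mu^\star\le1$. Let $\Gamma$ be the spectral part of $\Lambda(\mu^\star|_D)$ with eigenvalues above one. Its rank is at most $Np$.

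Write $I+\Lambda(\mu^\star)=\Gamma+G$. Then $I\preceq G\preceq2I+\Lambda(\mu^\star|_{D^c})$, so $\mathbb E_W\|\theta_\pi\|_G^2\le3$. Put $v_\pi=(\Gamma+G)^{-1}\phi_\pi$. Sufficiency gives $\|v_\pi\|_G\le\beta$, and
$$\langle\theta_\pi,\phi_{\pi'}\rangle=\theta_\pi^\top\Gamma v_{\pi'}+\langle G^{1/2}\theta_\pi,G^{1/2}v_{\pi'}\rangle .$$
By Jensen's inequality and (C.1), $\mathbb E_{W\times W}\langle\theta_\pi,\phi_{\pi'}\rangle^2\le2/n$. Lemma A.4 now gives
$$\mathbb E_W\langle\theta_\pi,\phi_\pi\rangle\le\sqrt{2Np/n}+\sqrt3\beta<4\beta,$$
which contradicts (C.2). ∎

### C.3 Reusing One Dataset in Every Round

Before round 0, apply Lemma B.1 afresh to all of $\Pi$ at accuracy $\gamma_0$, and call the resulting measures $\check d_\pi$. In round $t$, draw independent $Z_\pi\sim\mathrm{Exp}(1)$, and define
$$\hat s_\pi=\frac{\min\{\int F_t\,\mathrm d\check d_\pi,\ p\}}\zeta+Z_\pi,\qquad s_\pi=\frac{\min\{\tilde v_\pi,\ p\}}\zeta+Z_\pi .$$
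Here $\tilde v_\pi$ is the average of $F_t$ over $\lceil CLp/\zeta^2\rceil$ fresh episodes of $\pi$. We compute $s_\pi$ only on the *shortlist* $\{\pi:\hat s_\pi\ge\max_{\pi'}\hat s_{\pi'}-2\}$, and let $\pi_t$ maximize it there.

**Lemma C.3.** *W.h.p., every round uses $\widetilde O(1/\gamma_0)$ episodes, and $\int F_t\,\mathrm dd_{\pi_t}\ge p/2$ whenever $\max_{\pi\in\Pi}\int F_t\,\mathrm dd_\pi\ge p$.*

*Proof.* **Cost.** Condition on the past, on the $(j+1)$st largest score $\hat s_\pi$, call it $b$, and on the set of $j$ policies above it. By memorylessness, their scores are independent, and each stochastically dominates $b+\mathrm{Exp}(1)$. The shortlist has more than $j$ members only if all of these scores are at most $b+2$. This has probability at most $(1-e^{-2})^j$. Take $j=8L$.

**Quality.** Draw in advance the perturbations and the potential episodes of every policy in every round. Consider the *ideal* process that uses these draws and maximizes $s_\pi$ over all of $\Pi$. It never reads $\check d$, so its rewards $F_t$ are independent of $\check d$.

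Write $v_\pi=\int F_t\,\mathrm dd_\pi$. W.h.p., in every round of the ideal process and for every $\pi$,
$$\Big|\int F_t\,\mathrm d\check d_\pi-v_\pi\Big|\le\frac{5\zeta}6,\qquad\big|\min\{\tilde v_\pi,p\}-\min\{v_\pi,p\}\big|\le\frac\zeta6,\qquad Z_\pi\le L .$$
The first bound is Lemma B.1. The second is Bernstein's inequality when $v_\pi\le2p$, and the Chernoff bound otherwise.

On this event $|\hat s_\pi-s_\pi|\le1$, so the ideal maximizer is on the shortlist. By induction on $t$, the real and ideal processes coincide. If some policy has $v_\pi\ge p$, comparing its score with that of $\pi_t$ gives $v_{\pi_t}\ge p-\zeta/3-L\zeta\ge p/2$. ∎

### C.4 Proof of Theorem 4

For any $N$, both the mass of $\mathsf m'$ and the number of episodes used outside Lemma B.1 are $\widetilde O(N\gamma_0/\gamma^2)$.

Suppose $N$ is sufficient. The Sherman–Morrison formula gives
$$\Psi_{t+1}\le\Psi_t\Big(1-\frac{R_t(x_t)}{2L}\Big).$$
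By Lemmas C.2 and C.3, w.h.p. every round has $\int R_t\,\mathrm dd_{\pi_t}\ge1/(2N)$. Set the potential to zero once the loop meets its threshold or this inequality first fails. Its expectation then shrinks by a factor $1-1/(4NL)$ in each round, starting from $\Psi_0\le1$. By Markov's inequality, w.h.p. the loop ends with $\Psi_t\le121\beta^2$.

Lemma C.1 then gives $\mathbb E_W\|\phi_\pi\|^2_{\Sigma_t^{-1}}\le(18\beta)^2$. Lemma A.6 gives $\Sigma_t\preceq2(I+\Lambda(\mathsf m'_h))$. Together these prove (B.2). So Lemma B.3 applies with $\chi_\gamma=\widetilde O(\gamma_0/\gamma^2)$, and with $N_\gamma$ the least integer that is sufficient for $U$ at every step.

**(a)** Never discard a policy, take $\gamma_0=\gamma$ in each epoch, and stop when $5HB\gamma\le\epsilon$. The cost analysis of Lemma B.3 is unchanged, with $N_\gamma=N^\star(\beta)$ and $\beta\ge c\epsilon/(H^{5/2}B^3)$. Lemma B.1 supplies the estimates.

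**(b)** Fix a dyadic $\gamma_0\le1$. Proceed as in (a) until $\Pi$ is $\gamma_0$-certified, which costs $\widetilde O(\rho/\gamma_0^3)$. Keep this certificate for Section C.3, and continue with elimination. By (B.3), the later epochs have $N_\gamma=\widetilde O(\mathcal C_\Pi)$. The total cost is
$$\widetilde O\big(\rho/\gamma_0^3+\mathcal C_\Pi\gamma_0/\bar\epsilon^2\big).$$
The two terms balance at $\gamma_0=(\rho\bar\epsilon^2/\mathcal C_\Pi)^{1/4}$, which lies in $[\epsilon,H]$. Capping $\gamma_0$ at one costs a factor $\mathrm{poly}(H)$. Since the best value is unknown, interleave the $O(L)$ dyadic choices and return the first answer. W.h.p. every copy that stops is correct. ∎

## D Lower Bounds

### D.1 A Two-Step Construction

Take $x_1,\dots,x_k$ as in Definition 3.2, and unit functionals $\theta_j$ with $\langle\theta_j,x_j\rangle\ge\frac12$. The matrix $M_{ja}=\langle\theta_j,x_a\rangle$ has rows of Euclidean norm at most one. Hence at least half of its columns have squared norm at most 2. Keep only those indices, and let $k'\ge k/2$ be their number.

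Condition uniform signs on the event $\|\sum_j\sigma_jx_j\|\le20t$, which has probability at least $0.95$. Since $\mathbb E\langle v,\sigma\rangle^4\le3\|v\|_2^4$, Cauchy–Schwarz shows that the conditional second moment of $\sigma$ is at least $I/2$. By Carathéodory's theorem, some symmetric law $\varsigma$ on $O(k^2)$ of these sign vectors has the same second moment.

Choose a unit vector $o$ annihilated by all the $\theta_j$, and a unit functional $\theta_o$ with $\langle\theta_o,o\rangle=1$. Let $K=\lceil k/\epsilon^2\rceil$. Auerbach's lemma in $E/\mathrm{span}(o)$ gives unit vectors $u_1,\dots,u_K$ and unit functionals $f_1,\dots,f_K$ that are biorthogonal, with every $f_i$ vanishing at $o$.

Each state-action pair receives a label $y$ in the unit ball, and the feature
$$\phi=\tfrac13\big(o+y-\langle\theta_o,y\rangle o\big).$$
The functions $1$, $\langle\theta_j,y\rangle$ and $\langle f_i,y\rangle$ are linear in $\phi$, with norm 3. Every linear function of $\phi$ is affine in $y$.

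Fix $p\le\frac12$. The MDP $\mathcal M_{ij}$ is defined as follows.

- **Step 1.** Action $a\in\{0,\dots,K\}$ has label $y=pu_a$, where $u_0=0$, and no reward. With probability $\langle f_i,y\rangle$, the next state is an *informative* state $\sigma\sim\varsigma$. Otherwise it is the *plain* state.
- **Step 2.** In the plain state, action $a\in[k']$ has label $32\epsilon x_a$. In state $\sigma$, every action has label $\sum_a\sigma_ax_a/(20t)$. The reward is Bernoulli with mean $\frac12+\frac14\langle\theta_j,y\rangle$.

This MDP is $(E,9)$-linear. Up to equivalence, a deterministic policy is a pair of actions.

**A cheap design.** Let $g=b+\langle\theta,y\rangle$ and $v=(\langle\theta,x_a\rangle)_a$. At step 2, the policy $(i,1)$ has
$$\mathbb Eg^2\ge\tfrac12(b+32\epsilon v_1)^2+\frac{p\|v\|_2^2}{800t^2}.$$
Every policy has $|\mathbb E_\pi g|\le|b+32\epsilon v_1|+64\epsilon\|v\|_2$. The occupancy $\nu$ of $(i,1)$ therefore satisfies
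$$\max_\pi\|\phi_{\pi,2}\|^2_{\Lambda(\nu)^{-1}}\le C(1+\epsilon^2t^2/p).\tag{D.1}$$

**Learning is expensive.** In both classes $\Pi$ used below, the second action is unrestricted. If that action $a$ has $M_{ja}<\frac14$, replacing it by $j$ gains more than $\epsilon$. A correct output must thus have $M_{ja}\ge\frac14$, and each $a$ satisfies this for at most 32 values of $j$. Let $G_j$ be the event that the algorithm stops within $n$ episodes with such an output.

Let $\mathbb P_j$ be the law of the first $n$ episodes when informative states never occur. Let $\mathbb P_0$ be the law when, in addition, every reward at step 2 has mean $\frac12$.

The laws under $\mathcal M_{ij}$ and $\mathbb P_j$ agree until action $i$ is played at step 1. On average over $i$, this happens with probability at most $n/K$. If $n_a$ counts the plays of $a$ at step 2, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\epsilon^2\sum_a\mathbb E_0[n_a]M_{ja}^2,$$
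whose average over $j$ is at most $Cn\epsilon^2/k'$. Pinsker's inequality gives
$$\frac1{Kk'}\sum_{i,j}\mathbb P_{\mathcal M_{ij}}(G_j)\le\frac{32}{k'}+C\sqrt{\frac{n\epsilon^2}{k'}}+\frac nK.\tag{D.2}$$
For $n=ck/\epsilon^2$, this is at most $0.2$. On some $\mathcal M_{ij}$, a PAC algorithm therefore exceeds $n$ episodes with probability at least $0.7$.

**Proof of Theorem 2.** Take $p=\frac12$, and let $\Pi$ consist of the pairs whose first action is 0. The design value at step 1 is one. By (D.1), $\mathcal C\le C(\epsilon^{-2}+t^2)$. Apply (D.2). ∎

**Proof of Theorem 5(b).** Take $E=\ell_2$, orthonormal $x_j$, $t=\sqrt k$, $p=\alpha$ and any $k\ge640/\epsilon$. Let $\Pi$ contain all pairs of actions.

At step 1, every feature is within $2\alpha/3$ of the feature of action 0. Mass $\lceil9/\alpha^2\rceil$ on that action thus covers all policies to accuracy $\alpha$. Together with (D.1), this gives $N^\star(\alpha)\le Ck\epsilon^2/\alpha^3$. Apply (D.2). Finally, value estimates accurate to $\epsilon/2$ yield an $\epsilon$-optimal policy. ∎

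### D.2 Proof of Theorem 5(a)

We use a two-point argument, as in Long and Han (2022). Let $\mathsf m(\pi)$ be the expected number of episodes run with $\pi$. If $n<N^\star(16\epsilon)$, there are $h,\pi,\theta$ with
$$\|\theta\|^2+Q_{\mathsf m_h}(\theta)=\tfrac1{64},\qquad\langle\theta,\phi_{\pi,h}\rangle>2\epsilon .$$
Add $\theta$ to the reward vector at step $h$. The new reward is admissible, its means lie in $[\frac18,\frac78]$, and $V^\pi$ changes by more than $2\epsilon$. The KL divergence between the two observation laws is at most $\frac{64}7Q_{\mathsf m_h}(\theta)\le\frac17$, so their total variation distance is below $0.3$. Success on both instances would require it to be at least $0.8$. ∎

### D.3 Proof of Proposition 3

Index coordinates and actions by the nonzero $a\in\mathbb F_2^r$, and use features $\frac12(1,y)$. Set $p_m=16\epsilon$ and $p_{h-1}=p_h^2$, with $m=O(\log\log k)$ chosen so that $p_0\le\epsilon^2/k$. The hidden parameters are actions $j_1,\dots,j_m$.

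A preliminary step with $y=0$ leads to an informative state with probability $p_0$. At each step $h=1,\dots,m$:

- in the plain state, action $a$ has label $y=p_he_a$;
- an informative state is a uniform $b\in\mathbb F_2^r$, where every action has the label with coordinates $y_a=k^{-1/q}\mathbf 1\{a\cdot b=1\}$;
- for $h<m$, the next state is informative with probability $y_{j_h}$.

The only reward is at step $m$, and is Bernoulli with mean $\frac12+\frac14y_{j_m}$. Let $\Pi$ consist of all action sequences.

The coordinates of an informative label are pairwise independent, with mean $\tau=k^{-1/q}/2$ and variance $\tau^2$. Let $\iota_h^\pi\le\frac12$ be the probability of an informative state at step $h$. Let $\iota_h$ be its value for the policy $(j_1,\dots,j_m)$. The recursion
$$\iota^\pi_{h+1}=(1-\iota_h^\pi)\,p_h\mathbf 1\{a_h=j_h\}+\tau\iota_h^\pi$$
gives $\iota_h\ge p_h^2/2$ and, by induction, $\iota_h^\pi\le2\iota_h$.

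Let $g=s+\langle v,y\rangle$, and let $\bar g$ be its mean over informative states. Under $(j_1,\dots,j_m)$,
$$\mathbb Eg^2\ge\tfrac12(s+p_hv_{j_h})^2+\iota_h\big(\bar g^2+\tau^2\|v\|_2^2\big).$$
Every policy has
$$|\mathbb E_\pi g|\le|s+p_hv_{j_h}|+2p_h\|v\|_2+2\iota_h|\bar g|.$$
Hence $\rho\le Ck^{2/q}$.

Couple this MDP with the one in which informative states never occur. On average over $j_1,\dots,j_{m-1}$, the two differ within $n$ episodes with probability at most
$$n\Big(p_0+\sum_{1\le h<m}\frac{p_h}k\Big)\le\frac{Cn\epsilon^2}k.$$
An $\epsilon$-optimal policy must play $j_m$ at the last step. The argument for (D.2), with $M=I$ and this bound in place of $n/K$, completes the proof. ∎
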